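\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CR}{\textsf{Contention Resolution}}
\newcommand{\LocalClock}{\textsf{LocalClock}}
\newcommand{\GlobalClock}{\textsf{GlobalClock}}
\newcommand{\Clock}[1]{\ensuremath{\mathsf{Clock}_{#1}}}
\newcommand{\Lexp}{L^{\mathrm{exp}}}
\newcommand{\Lwhp}{L^{\mathrm{whp}}}
\newcommand{\calL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\title{Memoryless Contention Resolution\\ with a Few Bits of a Global Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \CR, an unknown number $n$ of parties, woken up by an adversary, each need one
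slot of exclusive access to a shared resource. Cai, Chen, Du, Kopelowitz, Pettie,
and Plosk recently showed that a global clock lowers the latency of
acknowledgment-based protocols from $n\log^{\Theta(1)}n$ to at most
$n(\log\log n)^{1+o(1)}$. We ask what a constant number of low-order bits of that
clock are worth. Suppose the parties know the global time only modulo a fixed
integer $m$. For every such $m$ we determine, up to constant factors, the optimal
latency of memoryless acknowledgment-based protocols.
\begin{description}
\item[In-Expectation.] The optimal expected latency is
$\Theta(n(\log n)^{1/m}/\log\log n)$. In particular, the parity of the time
already saves a factor of $\sqrt{\log n}$.
\item[With-High-Probability.] The optimal latency is $\Theta(n\log n/\log\log n)$
for $m=2$, and $\Theta(n(\log n\log\log n)^{1/(m-1)}/\log\log n)$ for $m\ge3$.
Measured by the exponent of $\log n$, a high-probability guarantee costs exactly
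one of the $m$ phases of the clock.
\item[No Simultaneous Optimality.] For $m\ge2$, every memoryless protocol with
high-probability latency $n\log^{O(1)}n$ gives up that phase in expectation as
well: its exponent is at least $1/(m-1)$.
\end{description}
The upper bounds hold against an adaptive adversary. The lower bounds use an
oblivious adversary and hold for infinitely many $n$.
\end{abstract}

\section{Introduction}\label{sect:intro}

The \CR{} problem involves $n$ identical randomized parties that do not know $n$.
Each of them needs a shared resource for one time slot. In every slot an active
party either idles or \emph{grabs} the resource. A party that grabs alone succeeds
and leaves, while simultaneous grabs all fail. The time from a party's wake-up to
its success is its \emph{latency}. The best achievable latency depends on several
features of the model, which we fix as follows.

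\begin{description}
\item[Wake-Up Times.] These are chosen by an adversary. An \emph{oblivious}
adversary commits to them in advance, and an \emph{adaptive} one may react to the
execution so far.
\item[Feedback.] Protocols are \emph{acknowledgment-based}: a party learns of its
own success and of nothing else.
\item[Memory.] Protocols are \emph{memoryless}: in each slot a party tosses a
fresh coin, whose bias depends only on what its clocks show.
\item[Clocks.] In the \LocalClock{} model a party sees only the time since its own
wake-up. In the \GlobalClock{} model it also sees the global time.
\end{description}

\paragraph{The Value of a Clock.}
In \LocalClock, De Marco, Kowalski, and Stachowiak~\cite{DS17,DKS22} achieved
latency $O(n\log^2n/\log\log n)$ with high probability. They also ruled out
$o(n\log n/(\log\log n)^2)$, even for protocols with memory. Cai et
al.~\cite{CCD26} settled the memoryless case: the optimum is
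$\Theta(n\log n/\log\log n)$ in expectation and $\Theta(n\log^2n/\log\log n)$ with
high probability, and no single protocol attains both. In \GlobalClock{} they
achieved $n(\log\log n)^{1+o(1)}$ under both metrics. (For the related questions
about stability under Poisson arrivals, see~\cite{GMPS00,GL26}.)

Two features of~\cite{CCD26} suggest looking between its two models. First, its
\GlobalClock{} protocol decodes an Elias codeword from the \emph{low-order} bits of
the time. A variant that is given an upper bound $N\ge n$ needs only a clock of
period $O(\log\log N)$. Second, the conflict between the two metrics in
\LocalClock{} is possible only because the parties cannot interleave two protocols,
and one bit of global time is enough for interleaving.

Let \Clock{m} be the model in which a party sees its local time and the global
time modulo $m$. Thus \Clock{1} is \LocalClock, and \Clock{2^b} reveals the last
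$b$ bits of the time.

\begin{question}\label{q:main}
Can a clock of \emph{constant} period $m$ improve latency by more than a constant
factor? If so, what is the optimal latency for each $m$?
\end{question}

\paragraph{Related Models.}
A clock of period $m$ splits time into $m$ virtual channels. Bender, Kopelowitz,
Kuszmaul, and Pettie~\cite{BKKP20} use the odd and even slots as two channels, but
their parties hear the successes of others. The closest algorithmic precedent is
due to Chlebus, De Marco, and Kowalski~\cite{CDK16}. They study the wake-up
problem, in which only one success is needed, on $b$ physical channels. By spacing
probabilities geometrically across the channels they obtain time
$O(k^{1/b}\ln(1/\epsilon))$ with error $\epsilon$, given a bound $k$ on the number
of contenders. They also give a deterministic algorithm with time
$O(k\log^{1/b}k\log N)$ for identifiers in $[N]$. Neither bound is matched there by
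a lower bound. Our protocols borrow this geometric spacing. Bender et
al.~\cite{BFK26} consider clocks that reveal only the \emph{high-order} part of the
time, in a different model with shared randomness and an adversarial scheduler. We
know of no earlier work on Question~\ref{q:main}.

\subsection{New Results}

Throughout, $m$ is a constant and protocols are acknowledgment-based. We say that
\emph{the optimal memoryless latency is $\Theta(g)$} if some memoryless protocol has
latency $O(g)$ against adaptive adversaries, and no memoryless protocol has latency
$o(g)$ even against oblivious adversaries. This is the convention
of~\cite{CCD26}.

\begin{theorem}[In-Expectation and With-High-Probability]\label{thm:two-metrics}
Fix $m\ge1$. In \Clock{m}, the optimal memoryless latency is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l}
 & In expectation & With probability $1-n^{-2}$\\\hline
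$m=1$ \textup{\cite{CCD26,DKS22}} & $\Theta(n\log n/\log\log n)$
   & $\Theta(n\log^2n/\log\log n)$\\
$m=2$ & $\Theta(n\sqrt{\log n}/\log\log n)$ & $\Theta(n\log n/\log\log n)$\\
$m\ge3$ & $\Theta(n(\log n)^{1/m}/\log\log n)$
   & $\Theta(n(\log n\log\log n)^{1/(m-1)}/\log\log n)$
\end{tabular}
\end{center}
\end{theorem}

The one-bit protocol that is optimal in expectation is easy to state. A party of
age $a$ grabs with probability $\Theta(1/a)$ in even slots and
$\Theta(1/(a\sqrt{\log a}))$ in odd slots. With $m=3$, the high-probability latency
is $O(n\sqrt{\log n/\log\log n})$. By~\cite{DKS22}, this is out of reach in
\LocalClock{} even with memory.

The two columns of the table are the ends of a single family of bounds. For
$\alpha\in[0,1]$ put
\[
q_\alpha(n)=\exp(-2\ln^\alpha n),\qquad
K_{m,\alpha}(n)=\begin{cases}
(\log n)^{(1+\alpha)/m}&\text{if }(m-1)\alpha\le1,\\
(\log n\log\log n)^{1/(m-1)}&\text{if }(m-1)\alpha>1.
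\end{cases}
\]
Note that $q_0=e^{-2}$ and $q_1=n^{-2}$.

\begin{theorem}[Intermediate Failure Probabilities]\label{thm:main}
Fix $m\ge1$ and $\alpha\in[0,1]$. In \Clock{m}, the optimal memoryless latency at
failure probability $q_\alpha(n)$ is $\Theta(nK_{m,\alpha}(n)/\log\log n)$. The
optimal memoryless expected latency has the same order as for $\alpha=0$.
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~\ref{thm:two-metrics}. For $m\ge3$ it
exhibits a threshold. The exponent of $\log n$ rises linearly in $\alpha$ until
$\alpha=1/(m-1)$. For all larger $\alpha$ the latency has one and the same order,
and it is optimal to set one phase of the clock aside for reliability.

One can be optimal for \Clock{m} under both metrics by interleaving two protocols,
but this needs a clock of period $2m$. With the period held fixed, the conflict
discovered in~\cite{CCD26} never goes away.

\begin{theorem}[No Simultaneous Optimality]\label{thm:tradeoff}
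Fix $m\ge2$. No memoryless \Clock{m} protocol has both expected latency
$o\big(n(\log n)^{1/(m-1)}/(\log\log n)^{m/(m-1)}\big)$ and latency
$n\log^{O(1)}n$ with probability $1-n^{-2}$, even against oblivious adversaries.
\end{theorem}

\subsection{Organization}

Section~\ref{sect:overview} outlines the proofs, and Section~\ref{sect:model} sets
up the model. Section~\ref{sect:upper} proves the upper bounds of
Theorem~\ref{thm:main}. Section~\ref{sect:lower} proves its lower bounds and
Theorem~\ref{thm:tradeoff}. Section~\ref{sect:conclusion} lists open problems.

\section{Technical Overview}\label{sect:overview}

We view the residues modulo $m$ as \emph{channels}. The \emph{contention} of a slot
is the expected number of grabs in it. A \emph{scale} is a range of ages
$(2^j,2^{j+1}]$, and about $\log n$ scales are relevant.

\paragraph{Upper Bounds.}
Channel 1 runs exponential backoff, and each further channel is more timid than the
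previous one by a factor of about $K=(\log n)^{1/m}$. We call this a \emph{ladder}.
A party grabs only $O(K)$ times on the last channel, so that channel is rarely
overloaded. If the first channel is congested and the last is not overloaded, then
some channel delivers a success with probability $\Omega(\log K/K)$. Only $n$
successes are available, which bounds the duration of congestion. This accounting
extends the counter games of~\cite{CCD26}.

For failure probability $n^{-2}$ a party should grab $\log n$ times per scale.
Stretching the ladder up to that rate gives the exponent $2/m$. We do better by
leaving a gap. One \emph{express} channel has $\Theta(\log n)$ grabs per scale, and
the others form a ladder that starts at only $\Theta(\log\log n)$. The counting
argument says nothing about the express channel. We show instead, with a maximal
inequality and a potential function, that the ladder removes parties fast enough to
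keep the express channel mostly free.

\paragraph{Lower Bounds.}
The adversaries of~\cite{DKS22,CCD26} keep the contention high in every slot. With
several channels this cannot work, since a timid channel is too expensive to jam.
Our adversary jams some channels and leaves the others almost unused.

\medskip\noindent\emph{Step 1: Shields.}
A burst of $B$ parties woken together loses only $o(B)$ members in its first $o(B)$
slots, whatever the protocol does. By choosing the burst size and the time horizon,
the adversary therefore selects any interval of scales it likes. Suppose it aims at
latency $nK/\log\log n$. A channel with at least $K$ expected grabs in the interval
can be jammed, and a channel with far fewer than one can be ignored. So the protocol
needs a channel in between, for \emph{every} long enough interval.

\medskip\noindent\emph{Step 2: Descent.}
Cut the interval into $O(K)$ pieces. On one of them the in-between channel can be
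ignored, so another channel must take over there. Each factor of $K$ thus uses up a
channel, which is the source of the relation $K^m\approx\log n$. A channel that is
aggressive enough for a high-probability guarantee cannot play this role, which
leaves $K^{m-1}\approx\log n$.

\medskip\noindent\emph{Step 3: The last channels.}
Running the descent to its end would lose powers of $\log\log n$. We stop when one
or two channels remain. We then find an age before which jamming is cheap, and after
which one remaining channel is quiet for a while. This selection does the work of
the fixed-point argument in~\cite{CCD26}, and for $m=1$ it gives another proof of
the lower bounds there. If a second channel remains, we use a dichotomy. Either its
aggressive ages lie in a few blocks, which we jam directly, or they are so widespread
that a few translates of them cover almost the whole time line.

\section{Models, Metrics, and Basic Lemmas}\label{sect:model}

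\paragraph{Frames and Channels.}
A party is \emph{active} from the slot after its wake-up until it succeeds. We group
the slots into \emph{frames} of $m$ consecutive slots, each starting at a multiple
of $m$. The $c$th slots of all frames form \emph{channel} $c\in[m]$. From here on
$t$ indexes frames. A party is \emph{released at $s$} if it starts to participate at
the beginning of frame $s+1$. Its \emph{age} in frame $t$ is then $t-s$.

In our protocols a newly woken party idles until the next frame begins. Our
adversaries wake parties only at frame boundaries. In both cases a memoryless
protocol is described by the probabilities $p_c(a)$ of grabbing on channel $c$ at
age $a\ge1$. We give every party an independent coin of bias $p_c(a)$ for each pair
$(c,a)$. It grabs if that coin shows heads and it is still active.

\paragraph{Latency.}
Consider all adversaries of the relevant type that wake at most $n$ parties. Let
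$\Lexp(n)$ be the supremum of the expected latency of a party. Let $L(n,q)$ be the
least $L$ such that each party's latency exceeds $L$ with probability at most $q$.
We write $L^{(\alpha)}(n)=L(n,q_\alpha(n))$ and $\Lwhp=L^{(1)}$. Markov's inequality
gives
\begin{equation}\label{eq:markov}
L^{(0)}(n)\le e^2\Lexp(n).
\end{equation}
We write $\log$ for the binary logarithm. Hidden constants may depend on $m$ and
$\alpha$, and $n$ is always sufficiently large. The next two lemmas are standard,
and are proved in Appendix~\ref{sect:omitted}.

\begin{lemma}\label{lem:slot}
Suppose that parties grab independently with probabilities $p_u$, and let
$\sigma=\sum_up_u$ be the contention.
\begin{enumerate}
\item If every $p_v\le1/2$, then $u$ grabs alone with probability at least
$p_u4^{-\sigma}$.
\item If $\sigma\ge6$, then for any set $U$ of parties, some member of $U$ grabs
alone with probability at most $\min\{1,\sum_{u\in U}p_u\}\,e^{-\sigma/2}$.
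\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $Y_1,Y_2,\ldots\in[0,v]$ be adapted to a filtration, let $\mu_t$ be the
conditional expectation of $Y_t$ given the past, and let $z>0$. Each of the following
has probability at least $1-e^{-z/(2v)}$:
\[
\forall k.\ \sum_{t\le k}Y_t\le2\sum_{t\le k}\mu_t+z,
\qquad\qquad
\forall k.\ \sum_{t\le k}\mu_t\le2\sum_{t\le k}Y_t+z.
\]
\end{lemma}

We also use the Chernoff bound in the following form. A sum of independent variables
in $[0,v]$ with mean $\mu$ is at most $\mu/2$ with probability at most
$e^{-\mu/(8v)}$.

\section{Upper Bounds in the \texorpdfstring{\Clock{m}}{Clock-m} Model}
\label{sect:upper}

Let $A[t]$ be the set of active parties at the start of frame $t$. Even against an
adaptive adversary, it is determined before any coin of that frame is tossed. Let
$a_u[t]$ be the age of $u$, and put $\sigma_c[t]=\sum_{u\in A[t]}p_c(a_u[t])$. We say
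that $u$ \emph{wins} channel $c$ in frame $t$ if it is the only member of $A[t]$
whose coin for that slot shows heads. A winner has succeeded by the end of the frame.
Hence each party wins in at most one frame.

\subsection{The Ladder}

Let $\Lambda(a)=\ln(a+16)$, so that $\ln\Lambda(a)>1$ for $a\ge1$.

\begin{definition}[Ladder]
Let $1\le k\le m$, and let $h$ be nondecreasing with $1\le h\le64\Lambda$. A
protocol runs the \emph{$(k,h)$-ladder} if, for $c=1,\ldots,k$,
\[
p_c(a)=\min\left\{\frac12,\ \frac{h(a)}{a\,r(a)^{c-1}}\right\},
\qquad\text{where } r(a)=\big(h(a)\Lambda(a)\big)^{1/k}.
\]
Frame $t$ is \emph{congested} if $\sigma_1[t]>1$.
\end{definition}

Call a party \emph{young} if its age is at most $n^2$, and \emph{old} otherwise. All
probabilities in this section are at most $64\Lambda(a)/a$. So the old parties
together contribute at most $1/2$ to any $\sigma_c[t]$. Put $\rho=r(n^2)$, and note
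that $\log\rho=\Theta(\log\log n)$.

\begin{lemma}\label{lem:congestion}
Suppose a memoryless protocol runs the $(k,h)$-ladder. There is an integer $N$ with
$n\le N=O(n\rho/\log\log n)$ such that the following holds. Given any history up to
the start of a frame, with probability at least $1-e^{-n}$ the rest of the execution
contains at most $N$ congested frames.
\end{lemma}

\begin{proof}
Let $\gamma=\frac12\log_4\rho\ge1$, and call frame $t$ \emph{overloaded} if
$\sigma_k[t]>\gamma$. Since $h/r^{k-1}=r/\Lambda$,
\[
\sum_{a\le n^2}p_k(a)\le h(n^2)^{1/k}\sum_{a\le n^2}\frac{\Lambda(a)^{1/k-1}}{a}
=O(\rho).
\]
In an overloaded frame the young parties contribute at least $\gamma/2$ to
$\sigma_k[t]$. There are therefore $O(n\rho/\gamma)$ overloaded frames.

Now let $t$ be congested but not overloaded, and let $c\le k$ be the least index with
$\sigma_c[t]\le\gamma$. If $c=1$ then $\sigma_c[t]>1$. If $c>1$, we use that
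$p_{c-1}(a)\le\rho\,p_c(a)$ for young parties, which gives
$\gamma<\sigma_{c-1}[t]\le\rho\,\sigma_c[t]+1/2$. In both cases
$\sigma_c[t]\in[\gamma/(2\rho),\gamma]$. The function $\sigma4^{-\sigma}$ is
unimodal, and it is at least $\gamma/(4\rho)$ at both ends of this interval. By
Lemma~\ref{lem:slot}(1), the frame has a winner with probability at least
$\gamma/(4\rho)$.

At most $n$ frames have a winner. Apply Lemma~\ref{lem:tail} to their indicators with
$z=2n$. With probability at least $1-e^{-n}$, at most $16n\rho/\gamma$ frames are
congested but not overloaded.
\end{proof}

\begin{theorem}\label{thm:ladder}
For $m\ge1$ and $\alpha\in[0,1]$, the $(m,48\Lambda^\alpha)$-ladder has both
$L^{(\alpha)}(n)$ and $\Lexp(n)$ bounded by $O(n(\log n)^{(1+\alpha)/m}/\log\log n)$,
against adaptive adversaries.
\end{theorem}

\begin{proof}
Here $\rho=\Theta((\log n)^{(1+\alpha)/m})$, so it suffices to bound both quantities
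by $O(N)$. Let $T\ge2N$ be an integer, and condition on any history in which a party
$u^*$ is still active after its first $T$ frames. By Lemma~\ref{lem:congestion}, with
probability at least $1-e^{-n}$, at least half of the next $T$ frames are
uncongested. In each of these, $u^*$, if active, wins channel 1 with conditional
probability at least $\frac14\cdot\frac{h(T)}{2T}$. So $u^*$ is still active after
$2T$ frames with probability at most
\[
e^{-n}+e^{-h(T)/16}\le e^{-n}+e^{-3\ln^\alpha n}\le q_\alpha(n)\le e^{-2}.
\]
Taking $T=2N$ bounds $L^{(\alpha)}(n)$. Taking $T=2^j\cdot2N$ for $j=0,1,\ldots$
shows that the expected number of frames $u^*$ needs is at most
$2N+2N\sum_{j\ge0}2^je^{-2j}=O(N)$.
\end{proof}

\subsection{The Express Channel}

For $m\ge2$, the \emph{express protocol} runs the $(m-1,\,64\ln\Lambda)$-ladder on
channels $1,\ldots,m-1$, and uses
\[
p_m(a)=\min\{1/2,\ 48\Lambda(a)/a\}
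\]
on the last channel. Observe that $p_1$ is nonincreasing and that
$p_m(a)\le\Lambda(a)p_1(a)$. Let $N$ be as in Lemma~\ref{lem:congestion}.

\begin{lemma}\label{lem:express}
With probability at least $1-n^{-3}$, an execution of the express protocol has at
most $2N+128n$ frames with $\sigma_m[t]>1$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of congested frames. By Lemma~\ref{lem:congestion}, $|Z|\le N$
except with probability $e^{-n}$.

\medskip\noindent\emph{Enlarging $Z$.}
Let $Z^+\supseteq Z$ consist of the frames $t$ such that, for some $a\ge1$, at least
half of the frames in $(t-a,t]$ belong to $Z$. Then $|Z^+|\le2|Z|$. This is the
one-sided Hardy--Littlewood maximal inequality. To see it, take the largest
$t\in Z^+$, remove its interval $(t-a,t]$, and repeat. The removed intervals are
disjoint, cover $Z^+$, and are each at least half filled by $Z$.

\medskip\noindent\emph{Weights.}
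For $u\in A[t]$, let $X_u[t]$ be the sum of $p_1(a_u[t'])$ over the uncongested
frames $t'\le t$ with $u\in A[t']$. Define
\[
w_u[t]=\min\{e^{X_u[t]/32},\ \Lambda(n^2)\},\qquad
W_k=\sum_{t\le k,\ t\notin Z}\ \sum_{u\in A[t]}w_u[t]\,p_1(a_u[t]).
\]
The weights $w_u[t]$ are determined at the start of frame $t$. Let $Y_t=w_u[t]$ if
$t\notin Z$ and $u$ wins channel 1 in frame $t$, and let $Y_t=0$ otherwise. By
Lemma~\ref{lem:slot}(1), the conditional expectations of $Y_1,\ldots,Y_k$ add up to
at least $W_k/4$.

On the other hand, each weight starts from 1. It does not change in a congested
frame, and in an uncongested frame $t$ it grows by at most $w_u[t]p_1(a_u[t])/32$.
Each party wins in at most one frame, so $\sum_{t\le k}Y_t\le n+W_k/32$. Apply
Lemma~\ref{lem:tail} with $z=n$ and $v=\Lambda(n^2)$. Except with probability
$e^{-n/(2\Lambda(n^2))}$, every $k$ satisfies $W_k/4\le3n+W_k/16$, that is,
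$W_k\le16n$.

\medskip\noindent\emph{Frames outside $Z^+$.}
Let $t\notin Z^+$, and let $u\in A[t]$ be young, of age $a$. More than half of its
$a$ frames were uncongested, so
$X_u[t]\ge a\,p_1(a)/2=\min\{a/4,\,32\ln\Lambda(a)\}$. Hence
\[
w_u[t]\ge\min\{e^{a/128},\Lambda(a)\}\ge\Lambda(a)/4,
\qquad\text{and so}\qquad p_m(a)\le4w_u[t]\,p_1(a).
\]
If $\sigma_m[t]>1$, then the young parties contribute more than $1/2$ to it, and so
$W_t-W_{t-1}>1/8$. This happens in at most $128n$ frames outside $Z^+$.
\end{proof}

\begin{theorem}\label{thm:express}
For $m\ge2$, the express protocol has
$\Lwhp(n)=O(n(\log n\log\log n)^{1/(m-1)}/\log\log n)$ against adaptive adversaries.
\end{theorem}

\begin{proof}
Let $T=2(2N+128n)$. This has the stated order, because
$\rho=\Theta((\log n\log\log n)^{1/(m-1)})$. Consider the frames in which a party
$u^*$ has age in $(T,2T]$. By Lemma~\ref{lem:express}, except with probability
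$n^{-3}$, at least $T/2$ of them have $\sigma_m[t]\le1$. In each such frame $u^*$, if
active, wins channel $m$ with conditional probability at least $6\ln n/T$. So $u^*$
outlives age $2T$ with probability at most $n^{-3}+e^{-3\ln n}\le n^{-2}$.
\end{proof}

Since $q_\alpha(n)\ge n^{-2}$, Theorems~\ref{thm:ladder} and~\ref{thm:express} give
all the upper bounds of Theorem~\ref{thm:main}.

\section{Lower Bounds in the \texorpdfstring{\Clock{m}}{Clock-m} Model}
\label{sect:lower}

Fix $m$, $\alpha$, and a memoryless protocol. A \emph{schedule} is a fixed multiset
of release times, that is, an oblivious adversary. The model is invariant under
shifts by whole frames, so we allow negative release times. A \emph{burst} is a set
of parties released together.

Let $J$ be a power of two that is sufficiently large in terms of the protocol and all
constants. It plays the role of $\log n$. Given a parameter $K\in[J^{1/(2m)},J^2]$,
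put
\[
\ell=\log J,\qquad Q=J^{50},\qquad \kappa=20\ln Q=\Theta(\ell),\qquad
F=\frac{K}{40\kappa},\qquad E=(J/2)^\alpha.
\]

\begin{definition}[Attack]
An \emph{attack} with horizon $T\in[2^J,2^{2J}]$ is a schedule of at most $T/F$
parties in which some party released at 0, the \emph{target}, is still active after
frame $T$ with probability greater than $e^{-2E}$.
\end{definition}

Given an attack, let $n=\lfloor T/F\rfloor$. Then $J/2\le\ln n\le2J$, so
$q_\alpha(n)\le e^{-2E}$. It follows that
\begin{equation}\label{eq:attack}
L^{(\alpha)}(n)\ge T\ge nF=\Omega(nK/\log\log n).
\end{equation}
By \eqref{eq:markov} and \eqref{eq:attack}, the lower bounds of
Theorem~\ref{thm:main} reduce to the following statement.

\begin{theorem}\label{thm:attack}
There is a $\delta=\delta(m,\alpha)>0$ such that, with $K=\delta K_{m,\alpha}(2^J)$,
every memoryless \Clock{m} protocol admits an attack for all sufficiently large $J$.
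\end{theorem}

Sections~\ref{sect:tools}--\ref{sect:descent} develop the tools.
Section~\ref{sect:one} proves Theorem~\ref{thm:attack} when $(m-1)\alpha<1$, and
Section~\ref{sect:tradeoff} proves Theorem~\ref{thm:tradeoff}. The harder case
$(m-1)\alpha\ge1$ is deferred to Section~\ref{sect:two}.

Several ingredients come from earlier work. Blocking slots with freshly woken
parties, and creating contention with random wake-up times, are
from~\cite{DS17,DKS22}. Sustaining contention of only $\Theta(\log\log n)$, and
treating high-probability slots separately, are from~\cite{CCD26}.

\subsection{Floods, Masses, and Spikes}\label{sect:tools}

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with
probability $2^{-\Omega(J^2)}$. All such bounds below are uniform over schedules, and
we take unions of only $2^{O(J)}$ failure events.

The contention of a slot is the sum of the grab probabilities of the parties that are
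active just before it. A slot is \emph{jammed} if its contention is at least
$\kappa$, and \emph{sealed} if its contention is at least $J^2$. If $p_c$ is
identically zero then channel $c$ never has a success, and we count its slots as both
jammed and sealed.

\begin{lemma}\label{lem:basic}\mbox{}
\begin{enumerate}
\item Any one frame can be \emph{flooded} with $J^3$ parties, meaning that all of its
slots are sealed with certainty.
\item Let $T\in[2^J,2^{2J}]$. Under any schedule, w.o.p.\ frames $1,\ldots,T$ contain
no success in a sealed slot and at most $T/Q^9$ successes in jammed slots.
\item Let $X$ be a set of pairs $(c,a)$ with $p_c(a)\le1/2$ and
$\sum_Xp_c(a)\le E'$, where $4^{E'}\le J$. In a burst of size $B\ge2^J$, w.o.p.\ at
least $4^{-E'}B/2$ members \emph{abstain} on $X$, meaning that all their coins in $X$
show tails.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} For each channel $c$ in use, fix an age $a_c$ with $p_c(a_c)>0$. To
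flood frame $t$, release $\lceil J^2/p_c(a_c)\rceil+ma_c$ parties at $t-a_c$. At most
$ma_c$ of them can leave before the $c$th slot of frame $t$. The total number of
parties is $O(J^2)\le J^3$.

\emph{Part 2.} By Lemma~\ref{lem:slot}(2), a sealed slot has a success with
probability at most $e^{-J^2/2}$, and a jammed slot with probability at most
$e^{-\kappa/2}=Q^{-10}$. Use a union bound for the former, and Lemma~\ref{lem:tail}
with $z=T/(2Q^9)$ for the latter.

\emph{Part 3.} Members abstain independently, each with probability at least
$4^{-E'}\ge1/J$. Apply the Chernoff bound.
\end{proof}

\begin{lemma}\label{lem:target}
Consider a schedule with a target released at 0, and let $T\in[2^J,2^{2J}]$. Suppose
the slots of frames $1,\ldots,T$ are partitioned in advance into
\begin{itemize}
\item slots that are w.o.p.\ sealed;
\item slots that are w.o.p.\ jammed, in which the target's probabilities sum to at
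most $Q$; and
\item \emph{exposed} slots, in which the target's probabilities are at most $1/2$ and
sum to at most $E'\le J$.
\end{itemize}
Then the target survives frame $T$ with probability at least $4^{-E'}/2$. If
$E'\le0.9E$, this exceeds $e^{-2E}$.
\end{lemma}

\begin{proof}
Condition on the target abstaining on the exposed slots. This event has probability
at least $4^{-E'}\ge4^{-J}$, so events that held w.o.p.\ still do. The coins in all
other slots are unaffected by the conditioning. By Lemmas~\ref{lem:slot}(2)
and~\ref{lem:basic}(2), the target now succeeds by frame $T$ with probability at most
$Q\cdot Q^{-10}+o(1)\le1/2$. The last claim holds because $E\ge1$ and
$0.9\ln4+\ln2<2$.
\end{proof}

\begin{definition}[Ranges, Masses, and Spikes]
A \emph{range} is an interval of ages $(x,y]$ whose endpoints are powers of two in
$[2^J,2^{2J}]$. Its \emph{width} is $\log(y/x)$. The \emph{mass} of channel $c$ on it
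is
\[
G_c(x,y)=\sum_{x<a\le y}\min\{p_c(a),1/x\}.
\]
Channel $c$ is \emph{light} on $(x,y]$ if $G_c(x,y)\le1/(100m)$. An age $a$ is an
\emph{$x$-spike} of $c$ if $p_c(a)>1/x$. When $y\ge xQ^4$, the \emph{core} of $(x,y]$
is the range $(x',y']$, where $x'=xQ^2$ and $y'=y/Q$.
\end{definition}

Two properties follow at once. First, the masses of a channel on disjoint subranges
of $(x,y]$ add up to at most $G_c(x,y)$. In particular, a light channel is light on
every subrange. Second, $(x,y]$ contains at most $x\,G_c(x,y)$ of the $x$-spikes of
$c$.

To \emph{clear} a set of channels on $(x,y]$ is to flood frames $1,\ldots,x$,
together with every frame $a\in(x,y]$ such that $a$ is an $x$-spike of one of these
channels. If their masses on $(x,y]$ sum to at most $2J^5$, clearing costs at most
$J^9x$ parties. In every unflooded frame $a\le y$, the target's probability on a
cleared channel $c$ equals $\min\{p_c(a),1/x\}$.

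\subsection{Construction of Shields}\label{sect:shield}

A schedule \emph{shields} a set $S$ of channels in a given set of frames if, whatever
parties are added to the schedule, w.o.p.\ all slots of $S$ in those frames are
jammed. It \emph{seals} a channel if the same holds with ``sealed'' in place of
``jammed.''

\begin{lemma}\label{lem:shield}
Let $(x,y]$ be a range with core $(x',y']$, and let $1\le f\le J^2$. Suppose every
channel outside $S$ is light on $(x,y]$, and every $c\in S$ has
$G_c(x',y')\ge8\kappa f$. Then some schedule of at most $3y/f$ parties shields $S$ in
frames $1,\ldots,y$. It also seals every $c\in S$ with $G_c(x',y')\ge J^5$.
\end{lemma}

\begin{proof}
Let $B=xQ$. For $c\in S$ write $G_c=G_c(x',y')$ and $\gamma_c=G_c/(8f)\ge\kappa$. Let
$\tilde p_c(a)=\min\{p_c(a),1/x'\}$ for $a\in(x',y']$, and $\tilde p_c(a)=0$ for all
other integers $a$.

\medskip\noindent\emph{The schedule.}
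Flood frames $1,\ldots,y'$, at a cost of $J^3y/Q\le y/f$ parties. For each
$s\in[0,y)$ independently, release a burst of size $B$ at $s$ with probability
$1/(fB)$. For $c\in S$ and $t\in(y',y]$, consider the sum of $B\tilde p_c(t-s)$ over
the chosen release times $s$. Its mean is $G_c/f$ and its terms are at most
$B/x'=1/Q$. So it is at least $G_c/(2f)$, except with probability $e^{-Q}$. By
Markov's inequality, with probability at least $1/2$ the bursts contain at most
$2y/f$ parties. Fix an outcome in which all these bounds hold.

\medskip\noindent\emph{The execution.}
Call a state \emph{healthy} if every released burst of age at most $y'$ has at least
$B/4$ active members. If a slot of $c\in S$ in a frame of $(y',y]$ begins in a
healthy state, then its contention is at least $\gamma_c$. Moreover $\gamma_c\ge J^2$
when $G_c\ge J^5$. So it suffices to show that w.o.p.\ the state stays healthy through
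frame $y$.

Fix a burst. We bound its losses at ages up to $y'$, in those slots of frames
$1,\ldots,y$ that begin in a healthy state.

On the channels outside $S$, at most $2mx$ slots occur at ages that are at most $x$
or are $x$-spikes. Each of these removes at most one member. The probabilities of the
other slots on these channels sum to at most $0.01$. By Lemma~\ref{lem:basic}(3),
w.o.p.\ at least $0.49B$ members abstain on them.

On a channel $c\in S$, w.o.p.\ there is no loss in a flooded frame. In any other
frame, Lemma~\ref{lem:slot}(2) bounds the conditional probability of a loss at age
$a$ by $\min\{1,Bp_c(a)\}e^{-\gamma_c/2}$. For $a\in(x',y']$ the minimum is at most
$x'\tilde p_c(a)$. So these probabilities sum to at most
\[
x'(1+G_c)e^{-\gamma_c/2}\le9x'f\gamma_ce^{-\gamma_c/2}
\le9x'J^2\kappa\,Q^{-10}=o(B).
\]
By Lemma~\ref{lem:tail}, w.o.p.\ the burst loses at most $B/5$ members on $S$.

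Thus w.o.p.\ every burst of age at most $y'$ still has $0.49B-2mx-B/5>B/4$ members or
more after each slot that begins in a healthy state. By induction the state is always
healthy.
\end{proof}

\subsection{Descent and Quiet Windows}\label{sect:descent}

\begin{lemma}\label{lem:step}
Suppose there is no attack. For every range $(x,y]$ with $y\ge xQ^4$, some channel
$b$ is not light on $(x,y]$ and has $G_b(x',y')<K$.
\end{lemma}

\begin{proof}
Otherwise Lemma~\ref{lem:shield} applies to the set $S$ of non-light channels, with
$f=K/(8\kappa)=5F$. Add to the shield a burst of size $y/Q$ released at 0. The whole
schedule has at most $y/F$ parties.

W.o.p.\ the new burst loses at most $y/Q^9$ members on $S$ by frame $y$. As in the
previous proof, it loses at most $2mx$ members at small ages and spikes of the light
channels, and a $0.49$ fraction of it abstains on the other slots of those channels.
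So w.o.p.\ a $0.48$ fraction survives frame $y$. By symmetry each member survives with
probability greater than $0.4>e^{-2E}$, and the schedule is an attack.
\end{proof}

Let $C=500m$.

\begin{lemma}[Descent]\label{lem:descent}
Suppose there is no attack. Let $0\le j\le m-1$ satisfy $J/(CK)^j\ge6\log Q$. Then
there are a range $(x,y]$ of width at least $J/(CK)^j$, a set $\calL$ of $j$ channels
that are light on it, and a channel $b\notin\calL$ with $G_b(x',y')<K$.
\end{lemma}

\begin{proof}
For $j=0$, apply Lemma~\ref{lem:step} to $(2^J,2^{2J}]$. For $j\ge1$, take the range,
the set $\calL$, and the channel $b$ obtained for $j-1$, and let $w$ be the width of
the range. Its core has width $w-3\log Q\ge w/2$. So the core contains
$\lceil100mK\rceil$ disjoint ranges, each of width
$\lfloor w/(2\lceil100mK\rceil)\rfloor\ge w/(CK)$. The masses of $b$ on them sum to
less than $K$, so $b$ is light on one of them. All of $\calL\cup\{b\}$ is light on
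that range, and Lemma~\ref{lem:step} supplies a further channel.
\end{proof}

In the rest of the paper $(x,y]$, $(x',y']$, $\calL$, and $b$ come from
Lemma~\ref{lem:descent}, and $S=[m]\setminus\calL$. The masses of the channels of
$\calL$ on the core sum to at most $0.01$.

The next lemma balances two effects. If $b$ has accumulated a large mass by some age,
then shields of that length are cheap. If it accumulates mass slowly, then it has long
quiet stretches.

\begin{lemma}[Quiet Window]\label{lem:quiet}
There is an absolute constant $C_1$ with the following property. Suppose every
$c\in S\setminus\{b\}$ has $G_c(x',x'Q)\ge K$. Let $E_b\ge1/2$, and let
$(x_1,y_1]\subseteq(x'Q^4,y']$ be a range of width at least $C_1(K/E_b+\ell^2)$. Then
there are powers of two $\Delta$ and $R\in[2,J^7]$, with $x_1Q\le\Delta$ and
$R^4\Delta\le y_1$, such that:
\begin{enumerate}
\item $S$ can be shielded in any $\Delta$ consecutive frames with at most
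$R\Delta/(16F)$ parties. The shield seals every $c\in S$ with $G_c(x',x_1)\ge J^5$.
\item $\sum_{\Delta<a\le R^4\Delta}\min\{p_b(a),1/x'\}\le E_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
For integers $z\in[\log x_1,\log y_1]$ let $H(z)=G_b(x',2^z)$. This function is
nondecreasing and less than $K$. Let $i^*\le2\ell$ be the largest integer with
$K2^{-i^*}\ge8\kappa$. Say that $z$ has \emph{level} $i<i^*$ if
$K2^{-i-1}\le H(z)<K2^{-i}$, and level $i^*$ if $H(z)<K2^{-i^*}$. The integers of
each level form an interval. Put
\[
k_i=\lceil K2^{-i}/E_b\rceil,\qquad R_i=2^{i+5}\ \text{ for }i<i^*,\qquad
R_{i^*}=J^7.
\]
Since $k_{i^*}=O(\ell)$, we have
\[
\sum_{i=0}^{i^*}\big(1+\log Q+4k_i\log R_i\big)=O(K/E_b+\ell^2).
\]
So if $C_1$ is large enough, some level $i$ contains at least
$1+\log Q+4k_i\log R_i$ integers. Start at its smallest element, advance by $\log Q$,
and then take $k_i$ steps of length $4\log R_i$. Over these steps $H$ grows by less
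than $K2^{-i}$. Hence on one step $[z,z+4\log R_i]$ it grows by at most $E_b$. Set
$\Delta=2^z$ and $R=R_i$. This gives Part 2.

If $i=i^*$, we shield by flooding. This seals every channel and costs
$J^3\Delta\le R\Delta/(16F)$ parties. If $i<i^*$, let $f=K2^{-i-1}/(8\kappa)\ge1$.
Since $z-\log Q$ has level $i$, we have $G_b(x',\Delta/Q)\ge8\kappa f$. The other
channels of $S$ satisfy the same inequality by hypothesis. Lemma~\ref{lem:shield},
applied to $(x,\Delta]$, gives a shield of cost
\[
3\Delta/f=1.2\cdot2^i\Delta/F\le R\Delta/(16F).
\]
It seals the stated channels because $\Delta/Q\ge x_1$. Shifting it in time gives
Part 1.
\end{proof}

Note that $\Delta\ge x'Q^5$. So the cost $J^9x'$ of clearing is negligible compared
with $\Delta/F$.

\subsection{Analysis with One Remaining Channel}\label{sect:one}

\begin{proof}[Proof of Theorem~\ref{thm:attack} when $(m-1)\alpha<1$]
Suppose there is no attack. Here $K=\delta J^{(1+\alpha)/m}$. Let
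$\nu=(1-(m-1)\alpha)/m>0$ and $E_b=E/2$. If $\delta\le1/C$, then
\[
J/(CK)^{m-1}\ge J^\nu\qquad\text{and}\qquad K/E_b\le4\delta J^\nu.
\]
Apply Lemma~\ref{lem:descent} with $j=m-1$, so that $S=\{b\}$. For small $\delta$,
the range $(x'Q^4,y']$ is wide enough for Lemma~\ref{lem:quiet}. Take the resulting
$\Delta$ and $R$, and let $T=R\Delta$.

Release a target at 0, shield $b$ in frames $1,\ldots,\Delta$, and clear all channels
on $(x',T]$. This takes at most $1+T/(16F)+J^9x'\le T/F$ parties.

We apply Lemma~\ref{lem:target}. The flooded frames are sealed. The other slots of $b$
up to frame $\Delta$ are w.o.p.\ jammed, and the target's probabilities in them sum to
less than $K\le Q$. All remaining slots are exposed. Their probabilities sum to at most
$0.01$ on $\calL$ and at most $E_b$ on $b$, and $0.01+E/2\le0.9E$. So the schedule is
an attack, a contradiction.
\end{proof}

\subsection{Tradeoff Between the Two Metrics}\label{sect:tradeoff}

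\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Suppose a protocol has the stated expected latency, and that
$\Lwhp(n)\le n\log^\beta n$ for some $\beta\ge0$ and all large $n$. Take $\alpha=0$
and $K=\delta(J/\ell)^{1/(m-1)}$, where $\delta$ is so small that
$(C\delta)^{-(m-1)}\ge\beta+400$. By \eqref{eq:markov} and \eqref{eq:attack}, there is
no attack once $J$ is large.

Lemma~\ref{lem:descent} with $j=m-1$ gives a range of width at least
$(\beta+400)\ell$. Its core satisfies $y'\ge x'J^{\beta+250}$, and the masses of all
channels on the core sum to less than $K+1$. Release a target at 0 and clear all
channels on the core. This takes at most $n=J^{10}x'$ parties. By
Lemma~\ref{lem:target}, the target survives frame $y'$ with probability at least
$4^{-K-1}/2=2^{-o(J)}>n^{-2}$. Therefore
\[
\Lwhp(n)\ge y'\ge nJ^{\beta+240}>n\log^\beta n,
\]
where the last step uses $\log n\le3J$. This is a contradiction.
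\end{proof}

\subsection{Analysis with Two Remaining Channels}\label{sect:two}

\begin{proof}[Proof of Theorem~\ref{thm:attack} when $(m-1)\alpha\ge1$]
Suppose there is no attack. Note that $m\ge2$. We choose $E_b$ as follows.
\begin{itemize}
\item If $(m-1)\alpha=1$, then $K=\delta J^{1/(m-1)}=\delta J^\alpha$. Let $E_b=1$.
\item If $(m-1)\alpha>1$, then $K=\delta(J\ell)^{1/(m-1)}$. Let
$E_b=\frac14\big(\alpha-\frac1{m-1}\big)\ell$.
\end{itemize}
In both cases, for small $\delta$ and large $J$,
\begin{equation}\label{eq:KE}
K\,4^{E_b}\le E/20.
\end{equation}
Let $w=J/(CK)^{m-2}$. Then $K/E_b=J^{\Omega(1)}$, and
$w/(K/E_b)=JE_b/(C^{m-2}K^{m-1})=\Omega(\delta^{-(m-1)})$. So for small $\delta$ we
also have $w\ge3C_1(K/E_b+\ell^2)$. Apply Lemma~\ref{lem:descent} with $j=m-2$, and
write $S=\{b,d\}$.

\medskip\noindent\emph{Choosing the window.}
We first claim that $G_d(x',x'Q)\ge K$. If not, release a target at 0 and clear all
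channels on $(x',x'Q]$. The target's probabilities in the unflooded frames up to $x'Q$
sum to at most $2K+0.01\le0.9E$. By Lemma~\ref{lem:target}, this is an attack with
horizon $x'Q$.

Now split $(x'Q^4,y']$ into two ranges $(x'Q^4,v]$ and $(v,y']$, each of width at
least $w/3$. Apply Lemma~\ref{lem:quiet} to the first if $G_d(x',v)<J^5$, and to the
second otherwise. For the resulting $\Delta$ and $R$,
\begin{equation}\label{eq:alt}
\text{either}\quad G_d(x',R^4\Delta)<J^5,\quad
\text{or the shields of Lemma~\ref{lem:quiet} seal $d$.}
\end{equation}

Let \emph{block} $i\ge0$ be the interval $(i\Delta,(i+1)\Delta]$. Put
\[
\lambda=\frac{R}{16F},\qquad\theta=4^{-E_b-1},\qquad
\xi^*=\frac{2\kappa}{\theta\lambda}.
\]
Shielding $\{b,d\}$ in one block costs at most $\lambda\Delta$ parties. By
\eqref{eq:KE},
\begin{equation}\label{eq:xi}
2R\xi^*=6.4\,K4^{E_b}\le E/3.
\end{equation}
For $1\le i<R^3$ define
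\[
\xi_i=\sum_{a\in\text{block }i}\min\{p_d(a),Q/\Delta\},\qquad
g_i=\min\{1,R\xi_i/\xi^*\},
\]
and let $\xi_i=g_i=0$ for all other integers $i$. There are two cases.

\medskip\noindent\textbf{Case 1: $\sum_ig_i<2R^2$.}
Here few blocks are aggressive on $d$, and we shield them all. Let $T=R^3\Delta$.
Release a target at 0, and add the following parties.
\begin{itemize}
\item Shield block 0 and every block $i$ with $g_i=1$. These are at most $2R^2$
blocks, so the cost is at most $2R^2\lambda\Delta=T/(8F)$. By \eqref{eq:xi}, the values
$\xi_i$ of the unshielded blocks sum to at most $2R^2\cdot\xi^*/R\le E/3$.
\item Flood every $(\Delta/Q)$-spike of $d$ in the unshielded blocks up to frame $T$.
There are at most $E\Delta/Q$ of them, so the cost is at most $J^4\Delta/Q$.
\item Clear $\calL\cup\{b\}$ on $(x',T]$. Under the first alternative of
\eqref{eq:alt}, clear $d$ as well. The cost is at most $J^9x'$.
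\end{itemize}
The total is at most $T/F$ parties.

Consider the unflooded slots of $b$ and $d$ in shielded blocks, which are w.o.p.\
jammed. The target's probabilities in those of $b$ sum to less than $K$. By
\eqref{eq:alt}, those of $d$ are either w.o.p.\ sealed or have probabilities summing to
less than $J^5$. All other unflooded slots are exposed. Their probabilities are at most
$1/2$, and they sum to at most $0.01+E_b+E/3\le0.9E$. By Lemma~\ref{lem:target}, the
schedule is an attack.

\medskip\noindent\textbf{Case 2: $\sum_ig_i\ge2R^2$.}
Here we jam $d$ throughout, using parties that are shielded only while they are young.
Let $T=R^4\Delta$, so that the blocks are $0,\ldots,R^4-1$. Given
$P\subseteq\{0,\ldots,R^4-3\}$, call block $k$ \emph{covered} if
\[
\sum_{s\in P}\xi_{k-1-s}\ge\xi^*.
\]
Block 0 is never covered. Since $\xi_i\ge g_i\xi^*/R$, block $k$ is covered whenever
$\sum_{s\in P}g_{k-1-s}\ge R$.

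Include each $s$ in $P$ independently with probability $1/R$. For $k\ge R^3$, the last
sum has mean $\mu\ge2R$ and variance at most $\mu$. By Chebyshev's inequality, block
$k$ is uncovered with probability at most $4/\mu\le2/R$. So the number $U$ of uncovered
blocks has $\E[U]\le3R^3$, while $\E[|P|]\le R^3$. Fix a set $P$ with
$U+7|P|\le10R^3$.

\medskip\noindent\emph{The schedule.}
Shield every uncovered block, and also blocks $s,s+1,s+2$ for each $s\in P$. Let
$B=\Delta/Q^2$. For each $s\in P$ and each $\tau\in[s\Delta,(s+2)\Delta)$
independently, release a burst of size $B$ at $\tau$ with probability $\lambda/B$.

If $t$ lies in block $s+i+1$ and $a$ lies in block $i$, then
$t-a\in(s\Delta,(s+2)\Delta)$. So for a frame $t$ in a covered block, the sum
\[
\sum_{\text{bursts released at }\tau<t}B\min\{p_d(t-\tau),Q/\Delta\}
\]
has mean at least $\lambda\xi^*=2\kappa/\theta$. Its terms are at most $1/Q$. By the
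Chernoff bound and Markov's inequality, we can fix an outcome in which all these sums
are at least $\kappa/\theta$ and the bursts contain at most $4\lambda\Delta|P|$ parties.

Finally, release one more burst of size $B$ at 0, containing the target. Call this
burst and the ones just chosen the \emph{main} bursts. The first $\Delta$ frames of
every main burst lie in shielded blocks. The number of parties is at most
\[
(U+7|P|)\lambda\Delta+B\le\tfrac58T/F+B\le T/F.
\]

\medskip\noindent\emph{The execution.}
Assume that all shields do their job, which holds w.o.p. Call a state \emph{healthy} if
every released main burst has at least $\theta B$ active members. While the state is
healthy, every slot of $d$ in frames $1,\ldots,T$ is jammed: by a shield in uncovered
blocks, and by the main bursts in covered blocks. During this time a main burst can lose
members in only three kinds of slots.
\begin{enumerate}
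\item Jammed slots. These include all slots of $d$, and the slots of $b$ at ages up to
$\Delta$. By Lemma~\ref{lem:basic}(2), w.o.p.\ they account for at most
$T/Q^9\le\Delta/Q^8$ losses.
\item Slots of $\calL\cup\{b\}$ at ages that are at most $x'$ or are $x'$-spikes. There
are at most $(m+K+1)x'\le\Delta/Q^4$ of them.
\item The other slots of $\calL$, and the other slots of $b$ at ages in $(\Delta,T]$.
Their probabilities sum to at most $0.01+E_b$. By \eqref{eq:KE} and
Lemma~\ref{lem:basic}(3), w.o.p.\ at least $1.9\,\theta B$ members abstain on them.
\end{enumerate}
The first two kinds cost at most $2B/Q^2\le0.4\,\theta B$ members, since
$\theta\ge1/J$. So w.o.p.\ every released main burst has at least $1.5\,\theta B$
members after each slot that begins in a healthy state. By induction this remains true
through frame $T$.

By symmetry within its burst, the target survives frame $T$ with probability at least
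$\theta$, and $\theta>e^{-2E}$ by \eqref{eq:KE}. So the schedule is an attack. Both
cases give a contradiction, which completes the proof.
\end{proof}

\section{Conclusion and Open Problems}\label{sect:conclusion}

For every constant period $m$ we have determined the optimal latency of memoryless
acknowledgment-based protocols. The exponent of $\log n$ is $1/m$ in expectation and,
for $m\ge2$, it is $1/(m-1)$ with high probability. Thus $\log(1/\epsilon)\pm O(1)$
low-order bits of the global time are necessary and sufficient for a memoryless protocol
to reach latency $O(n\log^\epsilon n)$ under either metric, for any fixed
$\epsilon\in(0,1)$.

Two restrictions remain. First, the lower bounds use memorylessness: a party that
abstains on some slots must keep its grab probabilities on all others. We do not know
whether correlated grabs can improve the exponents. Second, our constants depend on $m$.
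It would be interesting to follow the latency as the period grows towards $\log\log n$,
where the factor $(\log n)^{1/m}$ becomes constant and the length of a frame is the main
cost.

\appendix

\section{Omitted Proofs}\label{sect:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:slot}]
Party $u$ grabs alone with probability $p_u\prod_{v\ne u}(1-p_v)$. Part 1 follows from
$1-p\ge4^{-p}$ for $p\in[0,1/2]$. For Part 2, let $\sigma_U=\sum_{u\in U}p_u$. Since
$1-p\le e^{-p}$, the probability in question is at most $\sigma_Ue^{1-\sigma}$. Now use
$\sigma_U\le\sigma\min\{1,\sigma_U\}$, together with
$\sigma e^{1-\sigma}\le e^{-\sigma/2}$ for $\sigma\ge6$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
By convexity, conditionally on the past,
\[
\E[e^{Y_t/v}]\le1+(e-1)\mu_t/v\le e^{2\mu_t/v},\qquad
\E[e^{-Y_t/v}]\le1-(1-1/e)\mu_t/v\le e^{-\mu_t/(2v)}.
\]
Hence $\exp\big(\sum_{t\le k}(Y_t-2\mu_t)/v\big)$ and
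$\exp\big(\sum_{t\le k}(\mu_t-2Y_t)/(2v)\big)$ are nonnegative supermartingales that
start at 1. By Ville's inequality, each of them ever exceeds $e^{z/(2v)}$ with
probability at most $e^{-z/(2v)}$.
\end{proof}

\end{document}
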